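# Which Way Should I Go? Search without Priors on Few Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent without a prior inspects $n$ offers in $[0,1]$ and has no recall. For heterogeneous offers and large $n$, minimax loss is known to be about $1/e$ in a fixed order and at most $0.19$ in a uniformly random order. We show that, as $n$ grows, none of this improvement survives if the order is drawn in advance from a list of $o(\log n)$ routes, however acceptance is randomized. This threshold is sharp: any positive multiple of $\log n$ routes beats $1/e$ by a constant, and a large multiple comes arbitrarily close to the unrestricted optimum. For lotteries over $k=o(\log n)$ routes, each with a deterministic acceptance rule, minimax loss is $(1+1/k)^{-k}+o(1)$. With independent and identically distributed offers, by contrast, the value of randomizing vanishes as $n$ grows.

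Keywords: search, minimax loss, randomization, order of inspection.

JEL codes: C61, D81, D83

## 1 Introduction

A searcher who has no prior can protect herself by tossing coins. Bergemann and Schlag (2011) identify two uses for them. With two heterogeneous offers, randomizing whether to accept lowers minimax loss from $1/2$ to $1/4$. Randomizing which offer to inspect first lowers it again, to $1/8$. The second improvement takes a single toss. With $n$ offers, however, their agent draws from all $n!$ orders.

How many orders does she really need? A shopper may be able to walk down a street from either end, or to choose among a few routes through town. One might expect such a choice to deliver part of the gain from a fully random order. Our main result is that in a large market it delivers none. With $o(\log n)$ routes, each fixed before any offer is seen, every rule can be held to what a random reservation price guarantees on a single route. Minimax loss then tends to $1/e$. The conclusion fails as soon as the number of routes is a positive multiple of $\log n$.

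We also let the agent change her route in response to the offers. No fixed number of coin tosses then beats $1/e$ in the limit, and coming within a small constant of the optimum takes $\log_2\log n+O(1)$ tosses. Identically distributed offers behave very differently. There a deterministic rule doubles minimax loss when $n=2$, but we show that this factor tends to one.

The difficulty in the lower bound is that nature must mislead the agent on all routes with one assignment of values. An increasing sequence of offers does this on one route, but it presents the best offer first on the reverse route. We build the assignment recursively from many groups of lower offers that the rule treats alike. A combinatorial lemma places these groups so that, on almost every route, the agent passes through one whole group before she meets any other positive offer.

The constant $1/e$ for a fixed order goes back to Hill and Kertz (1983). The random price that attains it appears in Bergemann and Schlag (2008), and El-Yaniv et al. (2001) study random reservation prices under a ratio criterion. Mahdian et al. (2026) place minimax loss under a uniformly random order between $0.152$ and $0.190$.

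The question of how random an order must be is due to Kesselheim et al. (2015); see also Hajiaghayi et al. (2021). They show that a comparison-based rule with $k$ routes selects the very best offer with worst-case probability $O(k/\log n)$, and that $O(\log n)$ sampled routes give a constant probability. We borrow their sampling idea in Section 4.2.3. Their lower bound does not bound loss, since narrowly missing the best offer costs almost nothing. Arsenis et al. (2021) find a logarithmic threshold for single-price rules when the distributions are known. In their setting a second route already yields a substantial gain. In ours it does not, and the bound covers all acceptance rules.

Section 2 sets out the model. Section 3 treats identically distributed values. Section 4 treats heterogeneous offers and contains the main result, Proposition 3. Section 5 lists what remains open.

## 2 The Model

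There are $n$ alternatives, whose offers are drawn independently from distributions $G_1,\dots,G_n$ on $[0,1]$. The agent inspects them one at a time. Accepting an offer ends the search, a rejected offer is lost, and accepting nothing pays $0$. A rule $s$ has expected payoff $\pi(s,G)$ and loss
$$L(s,G)=\max_{s'}\pi(s',G)-\pi(s,G).$$
The minimax loss of a class of rules is $\inf_s\sup_G L(s,G)$.

When the $G_y$ may differ, it suffices to consider deterministic *profiles* $v\in[0,1]^n$:
$$\sup_G L(s,G)=\sup_v\,\big(\max v-\pi(s,v)\big).$$
Indeed, an informed agent earns at most the expected best offer, and she earns exactly this when the distributions are degenerate.

### 2.1 Limits on Randomization

A *route* is an ordering of the alternatives. A *rule with $k$ routes* draws one entry from a list of $k$ routes, with arbitrary probabilities. It then accepts each offer with a probability that may depend on the entry drawn and on all offers seen. A *plan* is a route together with a deterministic acceptance rule.

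For heterogeneous offers we write $\bar L(n,k)$ for the minimax loss of rules with $k$ routes, and $\bar L_d(n,k)$ for that of lotteries over $k$ plans. We write $\bar L(n)$ when the choice of order is unrestricted. Thus $\bar L(n)\le\bar L(n,k)\le\bar L_d(n,k)$.

Relabeling the alternatives at random never raises maximal loss, so $\bar L(n)$ is the minimax loss when offers arrive in uniformly random order. It is nondecreasing in $n$, as the agent can imagine an extra offer of $0$. Let $L^*=\lim_n\bar L(n)$. Theorem 4.7 of Mahdian et al. (2026) gives $L^*\le0.190$.

By the *grid* we mean $\{0,1/m,\dots,1\}$. Rounding offers down to the grid before applying a rule costs at most $1/m$ in maximal loss. On the grid, every rule is a lottery over finitely many deterministic rules, since all coins can be tossed in advance.

## 3 Identically Distributed Values

Suppose that $G_1=\dots=G_n$, so that the order is irrelevant. Let $\bar L^{\rm iid}(n)$ and $\bar L^{\rm iid}_d(n)$ be the minimax losses of all rules and of deterministic rules. For $n=2$, Bergemann and Schlag (2011) obtain $1/16$ and $1/8$.

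**Proposition 1 (Many Identical Options)** *The sequences $\bar L^{\rm iid}(n)$ and $\bar L^{\rm iid}_d(n)$ converge to the same positive limit.*

The agent can use the arrival time of the first unusually good offer in place of a coin. This resembles the purification of Dvoretzky et al. (1951), but here one rule must handle all distributions, including those with atoms.

**Proof.** Fix $m\ge3$ and $N$, put $\delta=1/m$, and let $G$ be a distribution on the grid. Let $\sigma$ be a rule for $N$ offers with maximal loss at most $\bar L^{\rm iid}(N)+\delta$.

Divide the $n$ rounds into a *sample* of length $n_0=\lceil\delta^2n\rceil$, then $N$ *blocks* of length $h=\lfloor(1-2\delta)n/N\rfloor$, then a *reserve*. For large $n$ there are deterministic rules $\sigma_1,\dots,\sigma_h$ whose uniform lottery is within $\delta$ of $\sigma$ in total variation.

Let $u$ be the best offer in the sample. Let $Y_t$ be the first offer above $u$ in block $t$, with $Y_t=u$ if there is none. Let $J$ be the position, within its block, of the first offer above $u$. The agent waits until she learns $J$ and then applies $\sigma_J$ to $Y_1,Y_2,\dots$. If $\sigma_J$ accepts some $Y_t>u$, she accepts that offer. In all other cases she accepts the first offer of at least $u$ in the reserve. This rule is deterministic. By symmetry, the reserve lacks such an offer with probability at most $n_0/(2\delta n)\le\delta$ for large $n$.

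Condition on $u$, let $X\sim G$, and put $p=P(X>u)$. The $Y_t$ are independent with a common law $G_u$. Given the $Y_t$, not all equal to $u$, the probability of $J=j$ is proportional to $(1-p)^{j-1}$. So $J$ is within $hp$ of uniform. Writing $\pi_t^*$ for the informed payoff with $t$ offers, the agent earns at least
$$E\,\pi_N^*(G_u)-\bar L^{\rm iid}(N)-3\delta-hEp.$$

We now compare the benchmarks. Put $f(y)=E\max\{X,y\}$, and define $f_u$ in the same way from $G_u$. With powers denoting iteration, $\pi^*_{Nh}(G)\le f^{Nh}(u)$ and $\pi_N^*(G_u)=f_u^N(u)$. For $y\ge u$ and $p>0$,
$$f^h(y)\le y+hE(X-y)^+,\qquad f_u(y)=y+\frac{1-(1-p)^h}{p}E(X-y)^+.$$
As $E(X-y)^+\le p$, we get $f^h(y)\le f_u(y)+(hp)^2/2$, which also holds when $p=0$. The map $f_u$ is nondecreasing and $1$-Lipschitz, so $\pi^*_{Nh}(G)\le\pi_N^*(G_u)+N(hp)^2/2$. The increments of $\pi_t^*(G)=f^t(0)$ are nonincreasing, so $\pi^*_{Nh}(G)\ge\pi_n^*(G)-3\delta$ for large $n$.

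Finally, $Ep\le1/n_0$ and $Ep^2\le2/n_0^2$, since these are the probabilities that one or two fresh draws beat the whole sample. Including the cost of rounding,
$$\limsup_n\bar L_d^{\rm iid}(n)\le\bar L^{\rm iid}(N)+7\delta+\frac{2}{\delta^4N}.$$
Taking the lower limit in $N$ and then letting $\delta\to0$ gives a common limit.

To see that it is positive, let $G^0$ and $G^1$ both put mass $1/n$ on $1/2$, let $G^1$ put mass $4/n$ on $1$, and put all other mass on $0$. Consider the event that the first $\lfloor n/2\rfloor$ offers are a single $1/2$ and zeros. Under both distributions its probability is bounded away from zero, and a rule accepts that offer with the same conditional probability. Passing it up loses at least $1/6$ under $G^0$. Accepting it loses at least $1/2-e^{-2}$ under $G^1$. ■

## 4 Heterogeneous Offers

From now on each alternative has its own distribution. Put $c_k=(1+1/k)^{-k}$, which decreases from $1/2$ to $1/e$.

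### 4.1 Fixed Order

We begin with an elementary benchmark.

**Proposition 2 (Lotteries in Fixed Order)** *A lottery over $k$ reservation prices guarantees loss at most $c_k$. If the order is fixed and $n>k$, no lottery over $k$ deterministic rules guarantees less.*

The value $1/4$ in Proposition 4 of Bergemann and Schlag (2011) is correct for two offers but not for more. For instance, give the profiles $(\frac49,0,0)$, $(\frac49,\frac23,0)$ and $(\frac49,\frac23,1)$ probabilities $\frac13$, $\frac29$ and $\frac49$. Every rule then loses at least $8/27$, in line with Hill and Kertz (1983).

**Proof.** Let $\theta_l=c_k(1+1/k)^{l-1}$, so that $\theta_{k+1}=1$, and draw the reservation price uniformly from $\theta_1,\dots,\theta_k$. If $\theta_l\le\max v\le\theta_{l+1}$, the payoff is at least $(\theta_1+\dots+\theta_l)/k=\theta_{l+1}-c_k$. If $\max v<\theta_1$, loss is below $c_k$ anyway.

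Conversely, present the offers $y_1=c_k$ and $y_{l+1}=y_l(1+a_l)$, where $a_l$ is the probability that the agent stops in round $l$. Since $\sum a_l\le1$, the inequality of arithmetic and geometric means gives $y_l\le1$ for $l\le k+1$. The expected payoff collected before round $l$ is $y_l-c_k$. There are only $k$ deterministic rules, so $a_l=0$ for some $l\le k+1$. The profile $(y_1,\dots,y_l,0,\dots,0)$ then yields loss $c_k$. ■

### 4.2 Endogenous Order

We now let the agent design her own list of routes.

**Proposition 3 (Number of Routes)** *Let $k=k(n)\ge1$ and $n\to\infty$.*

*(i) If $k/\ln n\to0$, then $\bar L(n,k)\to1/e$ and $\bar L_d(n,k)-c_k\to0$.*

*(ii) If $\liminf k/\ln n>0$, then $\limsup\bar L(n,k)<1/e$.*

*(iii) If $k/\ln n\to\infty$, then $\bar L(n,k)$ and $\bar L_d(n,k)$ both tend to $L^*$.*

The values in (i) can be guaranteed on a single route. Below the logarithmic threshold, the choice of order is therefore asymptotically worthless. The next three subsections prove the three parts.

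#### 4.2.1 Few Routes

Part (i) follows from a statement that does not refer to loss. If the best offer is $x$, a random reservation price $\Theta$ guarantees the payoff
$$R_\Theta(x)=E[\Theta\,1_{\Theta\le x}]$$
in any order. We show that a rule with few routes can be held to such a guarantee.

**Proposition 4 (Reduction to a Reservation Price)** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $0<x_1<\dots<x_m\le1$ and $\ln n\ge Ck(m\ln m)^3$. For every rule $s$ with $k$ routes there are profiles $v^1,\dots,v^m$ and a random price $\Theta\in\{x_1,\dots,x_m,\infty\}$ such that*
$$\max v^j=x_j\quad\text{and}\quad\pi(s,v^j)\le R_\Theta(x_j)+\frac1m\qquad\text{for all }j.$$
*If $s$ is a lottery over $k$ plans, then $\Theta$ takes at most $k$ values.*

We need two lemmas about an arbitrary list of $K$ routes, with repetitions allowed. A route *separates* two disjoint sets of alternatives if it completes one before it enters the other. Fix an integer $b\ge1$ and $\varepsilon\in(0,1)$, and put $q=\lceil2(8b)^{1/\varepsilon}\rceil$. It is essential that $q$ does not depend on $K$.

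**Lemma 1** *Every set $S$ of $q^KN$ alternatives contains more than $(2b)^K$ disjoint sets of size $N$, any two of which are separated by all but at most $\varepsilon K$ routes.*

**Proof.** Cut $S$ into $q$ equal parts that are consecutive along route $1$. Cut each part into $q$ equal parts along route $2$, and so on. After step $i$ the parts $S_{a_1\dots a_i}$ are indexed by $\{1,\dots,q\}^i$. The final parts have size $N$.

Say that words $a,a'\in\{1,\dots,q\}^K$ *clash at $i$* if the intervals of route $i$ spanned by $S_{a_1\dots a_i}$ and $S_{a'_1\dots a'_i}$ intersect. If they do not clash at $i$, then route $i$ separates $S_a$ and $S_{a'}$.

Draw $a$ and $a'$ independently and uniformly, and condition on their first $i-1$ letters. Each of the two intervals is then drawn uniformly from a system of $q$ disjoint intervals. Two such systems have at most $2q$ intersecting pairs, because in each such pair one interval contains the left endpoint of the other. So the conditional probability of a clash at $i$ is at most $2/q$. A union bound over sets of indices gives
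$$P(\text{more than }\varepsilon K\text{ clashes})\le2^K(2/q)^{\varepsilon K}\le(4b)^{-K}.$$

Join two distinct words if they have more than $\varepsilon K$ clashes. Every word clashes with itself at all indices, so the average degree $\bar d$ of this graph satisfies $\bar d+1\le q^K(4b)^{-K}$. By Turán's theorem there is an independent set of size at least $q^K/(\bar d+1)\ge(4b)^K$. ■

A member of a family of disjoint sets *leads* on a route if the route completes it before entering any other member.

**Lemma 2** *Color the sets of size $N$ with at most $b^K$ colors. Every set of $q^{Kr}N$ alternatives contains a family of $2^r$ disjoint sets of size $N$ that all have the same color and that has a leader on all but at most $r\varepsilon K$ routes.*

**Proof.** The case $r=0$ is trivial. For $r\ge1$, Lemma 1 gives more than $(2b)^K$ disjoint parts of size $q^{K(r-1)}N$. By induction each part contains a suitable family of $2^{r-1}$ sets. Label the part by the color of its family and by the set of routes on which that family has no leader.

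There are at most $b^K2^K$ labels, so two parts share one. Take the union of their families. Suppose that a route separates the two parts and lies outside their common leaderless set. Then the leader in the earlier part leads the union. At most $\varepsilon K+(r-1)\varepsilon K$ routes are excluded. ■

**Proof of Proposition 4.** Replace each route of probability $w$ by $\lceil kw\rceil$ identical copies that share this probability equally. There are now $K\le2k$ routes, each of probability at most $1/k$. Set
$$\gamma=\frac1{6m^2},\quad b=\gamma^{-2},\quad r=\lceil\log_2(4m^2)\rceil,\quad\varepsilon=\frac1{8rm^2},\quad Q=q^{Kr}.$$
Then $\ln q=O(m^2\ln^2m)$, so $n\ge Q^{m-1}$ for a suitable $C$.

Given route $i$ and profile $v$, let $\pi_i(v)$ be the expected payoff and $p_i(v)$ the probability of accepting a positive offer. Call $v^1,\dots,v^j$ a *chain* if $\max v^l=x_l$ for $l\le j$ and if, for each $l<j$, the inequalities
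$$
\begin{aligned}
p_i(v^{l+1})&\ge p_i(v^l)-\gamma,\\
\pi_i(v^{l+1})-\pi_i(v^l)&\le x_{l+1}\big(p_i(v^{l+1})-p_i(v^l)\big)+2\gamma
\end{aligned}\tag{1}
$$
hold outside a set of routes of probability at most $1/(2m^2)$.

*Building a chain.* We claim that every set $S$ of $Q^{j-1}$ alternatives carries a chain of length $j$, meaning one whose profiles vanish outside $S$. For $j=1$, give the single alternative the value $x_1$.

Assume the claim for some $j<m$ and let $|S|=Q^j$. For each set $T$ of size $Q^{j-1}$, fix a chain that it carries and let $v_T$ be its last profile. Divide $[0,1]$ into $1/\gamma$ equal intervals. Color $T$ by recording, for each route $i$, the intervals that contain $p_i(v_T)$ and $\pi_i(v_T)$. This uses at most $b^K$ colors.

Take the family in $S$ given by Lemma 2. The routes on which it has no leader have probability at most $r\varepsilon K/k\le1/(4m^2)$. Some member $T_0$ leads with probability at most $2^{-r}\le1/(4m^2)$. Define $v^{j+1}$ to agree with $v_T$ on each member $T\ne T_0$, to equal $x_{j+1}$ at one alternative of $T_0$, and to vanish elsewhere.

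Suppose that $T\ne T_0$ leads on route $i$. Until she has completed $T$, the agent sees the same offers under $v^{j+1}$ as under $v_T$. Afterwards she sees only zeros under $v_T$, and offers of at most $x_{j+1}$ under $v^{j+1}$. Therefore
$$p_i(v^{j+1})\ge p_i(v_T),\qquad\pi_i(v^{j+1})-\pi_i(v_T)\le x_{j+1}\big(p_i(v^{j+1})-p_i(v_T)\big).$$
Append $v^{j+1}$ to the chain $v^1,\dots,v^j$ of any one member of the family. All members have the same color, so replacing $v_T$ by $v^j$ changes $p_i$ and $\pi_i$ by at most $\gamma$. This gives (1) for $l=j$ and proves the claim.

*Reading off the price.* Take a chain of length $m$. Write $p_i^l=p_i(v^l)$ and $F_i^l=\max_{t\le l}p_i^t$, with $p_i^0=F_i^0=0$. Draw a route $i$ as $s$ does. Then let $\Theta=x_l$ with probability $F_i^l-F_i^{l-1}$, and $\Theta=\infty$ with the remaining probability.

Outside a set of routes of probability at most $1/(2m)$, all the inequalities (1) hold. On such a route $0\le F_i^l-p_i^l\le m\gamma$. Using $\pi_i(v^1)\le x_1p_i^1$ and summing by parts,
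$$
\begin{aligned}
\pi_i(v^j)&\le\sum_{l\le j}x_l(p_i^l-p_i^{l-1})+2m\gamma\\
&=x_jp_i^j-\sum_{l<j}(x_{l+1}-x_l)p_i^l+2m\gamma\\
&\le\sum_{l\le j}x_l(F_i^l-F_i^{l-1})+3m\gamma.
\end{aligned}
$$
On the other routes the payoff is at most $1$. Since $3m\gamma=1/(2m)$, averaging over routes gives the bound. For a lottery over plans each $p_i^l$ is $0$ or $1$, so the plan determines $\Theta$. ■

**Proof of Proposition 3(i).** Let $s$ have maximal loss $\lambda$, and apply Proposition 4 with $x_j=j/m$. Then $x-R_\Theta(x)\le\lambda+2/m$ for every $x\in[0,1]$. So the reservation price $\Theta$ guarantees loss at most $\lambda+2/m$ in a fixed order, for any number of offers. As $\Theta$ takes finitely many values, Proposition 2 gives $\lambda+2/m\ge1/e$. For a lottery over $k$ plans it gives $\lambda+2/m\ge c_k$.

If $k/\ln n\to0$, we may let $m\to\infty$. The upper bounds $\bar L(n,k)\le1/e$ and $\bar L_d(n,k)\le c_k$ follow from Proposition 2. ■

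With $\rho=(\ln n)/k$, the proof bounds the error in (i) by $O(\rho^{-1/3}\ln\rho)$.

#### 4.2.2 Logarithmically Many Routes

Part (ii) of Proposition 3 follows from the next bound, in which $q$ stays bounded when $k$ is at least a positive multiple of $\ln n$.

**Proposition 5 (Beating the Fixed Order)** *Let $k\ge2$, $d=\lfloor k/2\rfloor$ and $q=\lceil4n^{2/d}\rceil$. Then*
$$\bar L(n,k)\le\ell:=\Big(e+\frac1{600q}\Big)^{-1}.$$

The agent gives each alternative its own random reservation price and visits those with high prices first.

**Proof.** Assign to each alternative $y$ a word $\xi(y)\in\{1/q,2/q,\dots,1\}^d$ so that any two words differ in at least $d/2$ places. The usual greedy choice succeeds, since each word rules out at most $2^dq^{d/2}$ words and $q^d\ge n2^dq^{d/2}$.

Let $F(x)=\ln(x/\ell)$ on $[\ell,e\ell]$. Draw an index $i\le d$, a sign $\eta$ and a number $U\in[0,1]$, independently and uniformly. Put
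$$F_y=F+\eta\,\xi_i(y)F(1-F),\qquad\theta_y=F_y^{-1}(U).$$
Each $F_y$ is a strictly increasing distribution function. Averaging over $\eta$ shows that $\theta_y$ has law $F$.

Visit the alternatives in increasing order of $\eta\xi_i(y)$, breaking ties by index, and accept the first $y$ with $v_y\ge\theta_y$. This uses $2d$ routes. Prices do not rise along the route, so the payoff is at least $\theta_y$ whenever $v_y\ge\theta_y$.

Let $z$ be a best alternative. If $v_z\le e\ell$, the expected payoff is at least $(v_z-\ell)^+$, as required. Otherwise the payoff is always at least $\theta_z$, whose mean is $e\ell-\ell$. Since $1-e\ell=\ell/(600q)$, it suffices to show that the expected surplus over $\theta_z$ is at least $\ell/(600q)$. Put $\beta=\ell\sqrt e$.

If all other offers are below $\beta$, then $z$ is accepted whenever $\theta_z\ge\beta$. The expected surplus is at least
$$\int_\beta^{e\ell}(e\ell-x)\frac{dx}x=\Big(\sqrt e-\frac e2\Big)\ell>\frac\ell4.$$

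Suppose instead that $v_y\ge\beta$ for some $y\ne z$. With probability at least $1/4$ we have $\eta(\xi_i(z)-\xi_i(y))\ge1/q$. In that case take any $x$ with $F(x)\le1/8$, so that $F_z(x)\le1/4\le F_y(\beta)$. If $F_y(x)<U\le F_z(x)$, then $\theta_z\le x<\theta_y\le\beta$, so $x$ lies between $\theta_z$ and the payoff. The expected surplus is therefore at least
$$\frac1{4q}\int_{F\le1/8}F(1-F)\,dx\ge\frac\ell{4q}\int_0^{1/8}t(1-t)\,dt>\frac\ell{600q}.\qquad■$$

#### 4.2.3 Many Routes

The optimal rule for a uniformly random order is not known. We can nevertheless imitate it, which proves part (iii) of Proposition 3.

**Proposition 6 (Approaching the Optimum)** *Let $m\ge2$, $h=\lceil m^2\ln m\rceil$, $n\ge h$ and $k>hm^2\ln n$. Some uniform lottery over $k$ plans guarantees loss at most $L^*+8/m$.*

**Proof.** Put $\delta=1/m$ and $N=h^2m$, and let offers lie on the grid. Take a lottery over deterministic rules that guarantees loss at most $L^*+\delta$ for $N$ offers in uniformly random order.

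We define a random plan. Draw a rule $\sigma$ from this lottery. Independently assign each alternative to the sample with probability $\delta^2$, to the reserve with probability $\delta$, and otherwise to one of $N$ blocks chosen uniformly. Visit the sample, then the blocks, then the reserve, each in order of index.

Let $u$ be the best offer in the sample, or $0$ if the sample is empty. From each block pass to $\sigma$ the first offer above $u$, or $0$ if there is none. If $\sigma$ accepts a positive offer, accept it. Otherwise accept the first offer of at least $u$ in the reserve.

Given $v$, rank the alternatives by value, breaking ties by index, and let $A$ consist of the top $h$. Let $\mathcal E$ be the event that

1. some member of $A$ is in the sample;
2. the highest-ranked member of $A$ outside the blocks, if any, is in the reserve;
3. the top-ranked member of $A$ is in a block;
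4. no two members of $A$ share a block.

These conditions fail with probabilities at most $\delta$, $\delta$, $2\delta$ and $\delta$.

On $\mathcal E$, the value $u$ and all offers above it come from $A$, and the reserve contains an offer of at least $u$. Define $Y$ on $\mathcal E$ as the larger of $u$ and the payoff of $\sigma$, and set $Y=0$ otherwise. The plan earns at least $Y$. Moreover, $Y$ depends on $v$ only through the ranked list of the members of $A$ and their values.

Condition on $\mathcal E$ and on which members of $A$ lie in the sample and the reserve. If $u=\max v$, then $Y=\max v$. Otherwise $\sigma$ faces a uniformly random ordering of a fixed vector whose maximum is $\max v$. Hence $EY\ge\max v-L^*-6\delta$.

Draw $k$ plans independently. For a given ranked list, Hoeffding's inequality shows that the average of $Y$ falls below $EY-\delta$ with probability at most $e^{-2k\delta^2}<n^{-2h}$. There are at most $(n(m+1))^h\le n^{2h}$ lists, so some draw works for all of them. Rounding costs a further $\delta$. ■

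#### 4.2.4 Two Routes

The lower bound in Proposition 3 converges slowly. For a street that can be entered from either end, an explicit prior gives a polynomial rate.

**Proposition 7 (A Street)** *Every rule that uses only one route and its reverse has maximal loss at least $1/e-O(n^{-1/3})$. For every fixed $k$,*
$$\bar L(n,k)\ge1/e-O\big(n^{-2^{1-k}/3}\big).$$

Hill and Kertz (1983) obtain their bound from a martingale. We use a random walk excursion, which looks the same from both ends.

**Proof.** Let $m\ge6$. Consider the walk on $\{0,\dots,m\}$ that moves up or down with equal probability, except that an upward move from $m$ stays at $m$. Start it at $1$, and let $W=(W_1,\dots,W_T)$ be the word it traces before hitting $0$. Each possible word has probability $\mu(W)=2^{-T}$, so $\mu$ is invariant under reversal.

By the gambler's ruin formula, the walk reaches $y$ with probability $1/y$, and once there it makes $2y$ visits to $y$ in expectation. Hence $ET=2m$. The walk is a supermartingale, so a stopping rule that reads $W$ from the left earns at most $1$.

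Put $a=\lfloor m/e\rfloor$ and let $\nu$ be $\mu$ conditioned on $\max W\ge a$. Then $\nu\le a\mu$. So under $\nu$ a stopping rule earns at most $a$, while
$$E_\nu T\le m^2,\qquad E_\nu\max W=a+a\sum_{j=a+1}^m\frac1j=\frac{2m}e+O(1).\tag{2}$$

Draw $W$ from $\nu$. Write $W/m$ on consecutive alternatives from a uniformly chosen starting point, with zeros elsewhere. If it does not fit, which has probability at most $m^2/n$, use the zero profile. This prior is invariant under reversal of the street, so the agent earns at most $a/m$ in either direction. Her expected loss is at least $1/e-O(1/m)-m^2/n$. Take $m=\lfloor n^{1/3}\rfloor$.

For $k$ arbitrary routes, recall the Erdős–Szekeres theorem: any $t$ distinct numbers contain a monotone subsequence of length at least $\sqrt t$. Applying it $k-1$ times gives at least $n^{2^{1-k}}$ alternatives on which every route agrees with the first route or with its reverse. Use the prior on these alternatives. ■

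#### 4.2.5 Changing the Route

An *adaptive plan* is a deterministic rule that may also choose the next alternative in light of the offers seen. Any rule that tosses at most $t$ coins is a lottery over at most $2^t$ adaptive plans.

**Proposition 8 (Adaptive Plans)** *Every lottery over $k$ adaptive plans has maximal loss at least $\frac14(1-2^k/n)$. For fixed $k$, its maximal loss is at least $1/e-o(1)$ as $n\to\infty$.*

Fix a target loss strictly between $L^*$ and $1/4$. By Propositions 6 and 8, the least number of fair coin tosses with which it can be guaranteed is $\log_2\ln n+O(1)$.

**Proof.** Extend each plan so that it specifies a complete order of inspection even after it has accepted an offer.

Color each alternative $y$ by the set of plans that accept it when $v_y=1/2$ and all other offers are $0$. Some color class $S$ has at least $n/2^k$ members. Let $\alpha$ be the total probability of the plans in its color. A single offer of $1/2$ in $S$ yields loss $(1-\alpha)/2$. Under the zero profile, some $z\in S$ is the first member of $S$ inspected with probability at most $2^k/n$. Give $z$ the value $1$, the rest of $S$ the value $1/2$, and all others $0$. Loss is then at least $(\alpha-2^k/n)/2$. Averaging the two losses proves the first claim.

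*Removing positions.* For the second claim fix $m\ge6$ and $T_0$. Color each set $\{y_1<\dots<y_t\}$ by recording, for each plan and each grid profile supported on the set, the order in which the indices $1,\dots,t$ are inspected and which of them, if any, is accepted. The number of colors does not depend on $n$. By Ramsey's theorem, for large $n$ there is a set $H$ of size $T_0+1$ in which any two subsets of equal size have the same color.

Take a word $W$ of length at most $T_0$ with letters in $\{1,\dots,m\}$, and write $W/m$ on a subset of $H$, with zeros elsewhere. How a plan treats the letters does not depend on the subset. We claim that each plan is a *two-ended reader*: it always reads the leftmost or the rightmost unread letter, and its choices depend only on the letters it has read.

Suppose inductively that it has read a prefix and a suffix in this way, $j$ letters in all. Place these at the two ends of $H$, and let $v^\circ$ be the profile containing only them. Until it meets a further letter, the plan behaves as under $v^\circ$. In particular, $v^\circ$ determines whether it accepts the last letter read. All subsets of $H$ of size $j+2$ have the same color, so under $v^\circ$ the plan inspects every pair in the remaining gap of $H$ in the same direction. Thus $v^\circ$ also determines the end from which the next letter is read. This proves the claim.

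*Bounding a two-ended reader.* Return to the walk of Proposition 7. For $x,y\in\{1,\dots,m\}$, give a possibly empty string $M$ of positive letters the weight $2^{-|M|-1}$ if $xMy$ is a path of the walk, and weight $0$ otherwise. The total weight $Z(x,y)$ is the expected number of later visits to $y$ from $x$, so $Z(x,y)\le2y$.

We show that the weighted sum of payoffs of any two-ended reader of $M$ is at most $2xy$, by induction on the number of letters it may read. By symmetry, suppose that it starts on the left and finds $x'$. Apart from the factor $1/2$ for this step, accepting contributes $x'Z(x',y)\le2x'y$, and continuing contributes at most $2x'y$ by induction. The two possible steps from $x$ have mean at most $x$, which gives the bound.

Every word in the support of $\nu$ has the form $1M1$, and $\mu(1M1)$ is half the weight of $M$ for $x=y=1$. Since $\nu\le a\mu$, a two-ended reader earns at most $a$ from the interior letters under $\nu$. It earns at most $1$ from the two end letters.

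Draw $W$ from $\nu$ and write $W/m$ in $H$, using the zero profile if $T>T_0$. By (2), every plan has expected loss at least $1/e-O(1/m)-m^2/T_0$. Take $T_0=m^3$ and let $m$ grow. ■

## 5 Conclusion

The two benefits of randomization found by Bergemann and Schlag (2011) fare differently in large markets. With identically distributed offers, the offers themselves supply all the randomness that is needed. With heterogeneous offers, choosing the order remains valuable, but routes fixed in advance yield a lasting gain only when there are at least logarithmically many of them.

We have not determined $L^*$, or the limit of minimax loss when the number of routes is a given multiple of $\ln n$. For lotteries over an unbounded but sublogarithmic number of adaptive plans, our results place asymptotic minimax loss only between $1/4$ and $1/e$.
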